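# At fixed accuracy, non-binary full pseudo-independent models are exponentially simpler than their parameter count

Claude

*Autonomous unpublished manuscript*

## Abstract

In a full pseudo-independent (PI) model, $n$ variables are collectively dependent although any $n-1$ of them are independent. A scoring metric for learning such models needs a measure of their complexity. The established measure is the number of parameters, which is $(D-1)^n+n(D-1)$ when every variable has $D$ values. This study asks how many bits, and how many observations, determine a full PI model to a given accuracy. For every fixed $D\ge3$, we prove that there are constants $\nu_D<D-1$ and $\kappa>0$ with the following property. As $n\to\infty$, every full PI model, whatever its marginals, can be described with $\nu_D^{\,n+o(n)}$ bits and learned from $\nu_D^{\,n+o(n)}$ observations, to accuracy $n^{-\kappa}$ in total variation. For uniform marginals the base is explicit. It is below $1.78$ for ternary variables and equals $D-2+O(1/D)$ in general. By contrast, accuracy $c/\sqrt n$ requires at least a constant times $(D-1)^n$ bits. The saving comes from the nonnegativity of probabilities, which a parameter count ignores. The estimator uses exhaustive search, and the optimal base is not determined. For even $D$ it is at least $D/2$.

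## 1. Introduction

Algorithms that learn probabilistic networks by adding one link at a time miss dependencies that appear only when several variables are examined together. Pseudo-independent (PI) models are the domains in which this happens, and multi-link lookahead search was developed to learn them [2,3]. The basic case is the full PI model, where every proper subset of the variables is independent but the whole set is not.

To choose among candidate models, a search must weigh fit against complexity. Lee and Xiang [1] measure complexity by the number of free parameters, which they count by eliminating derivable cells from the hypercube of joint probabilities. For full and atomic partial PI models the count contains the same term $\prod_i(D_i-1)$, where $D_i$ is the cardinality of the $i$th variable. Dimension formulas for general marginal independence models have since been obtained by algebraic methods [4,5].

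The parameter count stands in for two other quantities: the length of a description of the model, and the amount of data needed to learn it. For an unconstrained table at fixed accuracy, all three have the same order. In a PI model, however, the eliminated cells must also be nonnegative, and they outnumber the free cells exponentially. A dimension formula cannot detect the effect of these inequalities.

The closest earlier results concern integer arrays. Deterministic full PI models are Latin hypercubes. Potapov and Krotov [6] showed that, for order $D\ge5$, the logarithm of their number is $O((D-2)^n)$. Linial and Luria [7] bounded their number by exposing slices in random order, and related bounds exist for frequency hypercubes [8]. These arguments use exact values to exclude possibilities. They do not apply to real probabilities, where the full dimension is present at small scales. For real functions, Eskenazis and Ivanisvili [9] showed that boundedness can bring sample complexity far below dimension. Their result is for functions of low degree, whereas collective dependency has the highest possible degree. We know of no earlier bound, for the whole class of full PI models, with a base smaller than $D-1$.

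In this study we prove such a bound for $n$ variables of fixed cardinality $D\ge3$ and arbitrary marginals. At total variation accuracy $n^{-\kappa}$, and hence at every fixed accuracy, the description length and the sample size are at most $\nu_D^{\,n+o(n)}$, where $\nu_D<D-1$ (Theorem 17 and Corollary 18). The base does not deteriorate as the fixed accuracy is made finer. At accuracy $c/\sqrt n$, the parameter count is again a lower bound, up to a constant factor (Proposition 8).

The proof describes the hypercube one slice at a time. Information about one slice is correlated with many other slices. If too many slices each supplied new information, these correlations could be aligned to push a probability outside its permitted range. The alignment uses a Riesz product, a device from the theory of Sidon sets [10]. It is preceded by an energy increment argument in the style of weak regularity [11].

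## 2. Background

Fix $D\ge3$, and let $X_1,\dots,X_n$, $n\ge3$, take values in $S=\{1,\dots,D\}$. Logarithms are natural. We write $H$ for entropy, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence. The constants $c,C>0$ depend only on $D$. Put $d=(D-1)^n$.

**Definition 1 (Full PI model).** Let $\mathcal P_n$ be the set of joint probability distributions (JPDs) on $S^n$ under which any $n-1$ variables are mutually independent. Let $\mathcal U_n$ be the subset with uniform marginals. A *full PI model* is a member of $\mathcal P_n$ that is not the product of its marginals.

This agrees with [1]. Indeed, suppose the conditional distribution of some variables given all the others depends on only a proper subset of those others. Independence of proper subsets then forces the JPD to be a product. The parameter count of $\mathcal P_n$ is $d+n(D-1)$ [1, Theorem 17].

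**Definition 2 (Description length).** For a set $\mathcal Q$ of JPDs, an *$\varepsilon$-cover* is a list of JPDs such that every member of $\mathcal Q$ is within total variation distance $\varepsilon$ of one of them. The *description length* $L(\mathcal Q,\varepsilon)$ is the logarithm of the size of a smallest $\varepsilon$-cover.

**Definition 3 (Interaction space).** Let $p_1,\dots,p_n$ be positive distributions on $S$, with product $\Pi$. For functions on $S^n$, put
$$\langle f,g\rangle=\sum_x\Pi(x)f(x)g(x),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\sum_x\Pi(x)|f(x)|.$$
The *interaction space* $\mathcal V$ consists of the functions whose $p_i$-mean is zero on every line in direction $i$, for every $i$. It has dimension $d$. A value $a$ is *common* for $X_i$ if $p_i(a)\ge1/D$.

We write $\mathrm{pr}_U$ for the orthogonal projection onto a subspace $U$. The following lemma records all that we use about nonnegativity.

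**Lemma 4 (Bounded interaction).** *Let $P\in\mathcal P_n$ have positive marginals $p_i$, and put $f=(P/\Pi-1)/D$. Then $f\in\mathcal V$, and $|f(x)|\le 1/(Dp_i(x_i))$ for every $i$. In particular, $|f(x)|\le1$ if some coordinate of $x$ is common.*

**Proof.** Summing $P$ along the line through $x$ in direction $i$ gives $\Pi(x)/p_i(x_i)$. Hence $f\in\mathcal V$ and $0\le P(x)\le\Pi(x)/p_i(x_i)$. □

The next lemma says that a nonzero entry of an array with zero line sums must be balanced by many other entries.

**Lemma 5 (Spread of an interaction).** *If $u:S^b\to\mathbb R$ sums to zero on every line, then $\sum_{z'}|u(z')|\ge2^b|u(z)|$ for every $z$.*

**Proof.** The case $b=0$ is trivial. By induction, the slice with first coordinate $z_1$ has absolute sum at least $2^{b-1}|u(z)|$. This slice is the negative of the sum of the slices parallel to it, so together they contribute at least as much. □

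The base in our upper bound is defined as follows.

**Definition 6 (Admissible pair).** For a distribution $p$ on $S$, let
$$M_p(a,a')=\Big(\delta_{aa'}-\sqrt{p(a)p(a')}\Big)^2 .$$
This matrix is positive semidefinite, being the entrywise square of a projection. A pair $(\mu,s)$ with $D/2<\mu<D$ and $s\ge1$ is *admissible for $p$* if
$$\operatorname{tr}(M_p^s)\,e^{sH(p)}\le\mu^{1+s}. \tag{1}$$

**Lemma 7 (Admissible bases below $D-1$).**

*(a) Put*
$$\mu_D=\big((D-1)^D+(D-1)(D-2)^D\big)^{1/(D+1)}. \tag{2}$$
*Then $\mu_D<D-1$, and $(\mu_D,D)$ is admissible for the uniform distribution.*

*(b) There is a pair $(\nu_D,s)$ with $\nu_D<D-1$ that is admissible for every distribution on $S$.*

**Proof.** For the uniform distribution $u$, the matrix $M_u$ has eigenvalue $(D-1)/D$ once and eigenvalue $(D-2)/D$ with multiplicity $D-1$. The left side of (1) is therefore $(D-1)^s+(D-1)(D-2)^s$, which is less than $(D-1)^{1+s}$ for $s>1$. Also $\mu_D>D-2\ge D/2$ for $D\ge4$, and $\mu_3=10^{1/4}>3/2$. This proves (a).

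For (b), put
$$F_p(s)=\log\operatorname{tr}(M_p^s)+sH(p)-(1+s)\log(D-1).$$
This is convex in $s$ and continuous in $p$. Let $t=\sum_a(p(a)-1/D)^2$. Then $\operatorname{tr}M_p=(D-1)^2/D+t$. Pinsker's inequality gives
$$\log D-H(p)\ge\tfrac12\Big(\sum_a|p(a)-1/D|\Big)^2\ge t.$$
Consequently
$$F_p(1)\le\log\Big(1+\frac{Dt}{(D-1)^2}\Big)-t,$$
which is zero at $p=u$ and negative elsewhere. We have also seen that $F_u(2)<0$.

Choose an open neighbourhood of $u$ on which $F_p(2)$ is bounded above by a negative constant. By compactness, $F_p(1)$ is bounded above by a negative constant outside this neighbourhood, and $F_p(2)$ is bounded above everywhere. For sufficiently small $\tau>0$, convexity gives
$$\sup_pF_p(1+\tau)\le\sup_p\big((1-\tau)F_p(1)+\tau F_p(2)\big)<0.$$
Take $s=1+\tau$, and take $\nu_D$ sufficiently close to $D-1$ from below. □

## 3. Complexity of full PI models at finite accuracy

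We begin with two lower bounds. The first shows that the hypercube count is the right measure at very high accuracy.

**Proposition 8 (High accuracy).** *For large $n$ and $0<\varepsilon\le c/\sqrt n$, we have $L(\mathcal U_n,\varepsilon)\ge cd$. In this range, the number of observations needed to learn every member of $\mathcal U_n$ to accuracy $\varepsilon$, with probability at least $2/3$, is $\Theta(d/\varepsilon^2)$.*

**Proof.** Let $\Pi$ be uniform, and let $v_1,\dots,v_d$ be an orthonormal basis of $\mathcal V$. By symmetry, $\sum_jv_j(x)^2=d$ for every $x$. Put $g=d^{-1/2}\sum_j\xi_jv_j$, where the $\xi_j$ are independent standard Gaussians. Each $g(x)$ is then standard Gaussian. With probability at least $1/2$, both $\max|g|\le C\sqrt n$ and $\|g\|\le2$.

For fixed $g_0$, the quantity $\|g-g_0\|_1$ has mean at least $\sqrt{2/\pi}$ and is $d^{-1/2}$-Lipschitz in $\xi$. By Gaussian concentration, it is at most $1/4$ with probability at most $e^{-d/8}$. Hence there are at least $e^{d/8}/2$ functions in $\mathcal V$ that satisfy both bounds and have pairwise $\|\cdot\|_1$-distance greater than $1/4$.

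For these functions, $\Pi(1+24\varepsilon g)$ belongs to $\mathcal U_n$ when $\varepsilon\le c/\sqrt n$. The resulting JPDs are more than $3\varepsilon$ apart, and each has divergence $O(\varepsilon^2)$ from $\Pi$. This proves the bound on $L$. Fano's inequality gives the lower bound on the sample size.

For the upper bound, estimate each coefficient $\langle P/\Pi,v_j\rangle$ by the empirical mean of $v_j$ over $m$ observations. The expected squared error of the resulting density is at most $d/m$. Replacing the estimate by a nearest JPD at most doubles its $\|\cdot\|_1$-error. □

The second lower bound is the familiar switching construction for Latin hypercubes [6,7].

**Proposition 9 (Fixed accuracy).** *For even $D$ and large $n$, $L(\mathcal U_n,1/8)\ge c(D/2)^n$.*

**Proof.** Split $S$ into pairs. This divides $S^n$ into $(D/2)^n$ binary boxes. On each box, let $g$ be either of the two alternating $\pm1$ patterns. Then $\Pi(1+g)\in\mathcal U_n$. The distance between two such JPDs is the fraction of boxes on which they differ. The Gilbert–Varshamov bound supplies $\exp(c(D/2)^n)$ choices at pairwise distance greater than $1/4$. □

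We now turn to the upper bound. Through Lemma 16, fix a number $\gamma>0$ and marginals $p_1,\dots,p_n$ such that

- every $p_i(a)$ is at least $n^{-3}$;
- one pair $(\mu,s)$ is admissible for all the $p_i$.

We take $n$ large in terms of $D,\mu,s,\gamma$, and set
$$b=\Big\lfloor\frac{\log n}{8\log D}\Big\rfloor,\qquad \eta=\exp(-n^{1/3}),\qquad B=\exp(n^{1/4}). \tag{3}$$
Thus $D^b\le n^{1/8}$. A quantity is *negligible* if it decreases faster than every power of $n$, uniformly in all choices other than $D,\mu,s,\gamma$. For example, $B\sqrt\eta$ is negligible.

For $\sqrt n\le\ell\le n$, let $\Pi_\ell$ and $\mathcal V_\ell$ be the product distribution and the interaction space of the last $\ell$ variables. Define the convex set
$$\mathcal K_\ell=\{f\in\mathcal V_\ell:\ |f|\le n^3,\ \text{and } |f(y)|\le1\text{ whenever some coordinate of }y\text{ is common}\}.$$
Lemma 4 places the interaction of every JPD in $\mathcal P_n$ with these marginals in $\mathcal K_n$. The probability that no coordinate of $y$ is common is at most $(1-1/D)^\ell$, so $\|f\|^2\le2$ on $\mathcal K_\ell$. Fixing the first $b$ arguments of $f\in\mathcal K_{\ell+b}$ at $z\in S^b$ gives a *slice* $f_z\in\mathcal K_\ell$.

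The following lemma bounds the action of a multiplier on the interaction space, once a small subspace of multipliers has been set aside. We identify a function $A$ with the operator of multiplication by $A$, and write $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm.

**Lemma 10 (Compression of multipliers).** *Put $\Lambda=(\mu e^\gamma)^\ell$. There are a set $G\subseteq S^\ell$ and a space $W$ of functions supported on $G$ with these properties:*

1. *Every point of $G$ has a common coordinate, and $\Pi_\ell(S^\ell\setminus G)$ is negligible.*
2. *$\dim W\le\mu^\ell$.*
3. *If $A$ is supported on $G$ and orthogonal to $W$, then*
$$\|\mathrm{pr}_{\mathcal V_\ell}\,A\,\mathrm{pr}_{\mathcal V_\ell}\|_{\mathrm{HS}}^2\le\Lambda\|A\|^2. \tag{4}$$

**Proof.** Let $h$ be the entropy of $\Pi_\ell$. Let $G$ consist of the points $y$ that have a common coordinate and satisfy $\Pi_\ell(y)\ge e^{-h-\gamma\ell}$. Under $\Pi_\ell$, the variables $-\log p_i(y_i)$ are independent and nonnegative. Their exponential moments of order $1/2$ equal $\sum_a\sqrt{p_i(a)}\le\sqrt D$. Bernstein's inequality therefore shows that the complement of $G$ has probability exponentially small in $\ell$. This proves (1).

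The map $f\mapsto\sqrt{\Pi_\ell}\,f$ is an isometry onto Euclidean space. It commutes with multiplication operators and carries $\mathrm{pr}_{\mathcal V_\ell}$ to $\bigotimes_i(\mathrm{Id}-\sqrt{p_i}\sqrt{p_i}^{\,T})$. Hence the left side of (4) equals
$$\sum_{x,y}A(x)Q(x,y)A(y),\qquad Q=\bigotimes_iM_{p_i}.$$
Admissibility gives $\operatorname{tr}Q^s\le\mu^{(1+s)\ell}e^{-sh}$. Thus at most $\mu^\ell$ eigenvalues of $Q$ exceed $\mu^\ell e^{-h}$.

Among the functions supported on $G$, consider those orthogonal to the corresponding eigenvectors in the Euclidean inner product. They form a subspace of codimension at most $\mu^\ell$. Let $W$ be its orthogonal complement with respect to $\langle\cdot,\cdot\rangle$, within the functions supported on $G$. For $A$ as in (3), the quadratic form is at most
$$\mu^\ell e^{-h}\sum_{y\in G}A(y)^2\le\mu^\ell e^{\gamma\ell}\|A\|^2.\qquad\square$$

It is convenient to describe a random model first, and to pass to covers at the end.

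**Definition 11 (Source and distortion).** A *source of level $\ell$* is a $\mathcal K_\ell$-valued random variable $f$ on a finite probability space. The *cost* of a partition $\mathcal F$ of that space is the logarithm of its number of cells. Put
$$\mathrm{err}(f,\mathcal F)=\mathbb E\,\|f-\mathbb E[f\mid\mathcal F]\|^2,$$
and let $\delta_f(R)$ be the least error among partitions of cost at most $R$. Finally, put
$$R_\ell=(\mu e^{2\gamma})^\ell,\qquad q_\ell(f)=\sum_{j\ge0}\delta_f(2^jR_\ell). \tag{5}$$

We work with the sum $q_\ell$ because a single bound will control the errors at all costs together.

Divide $[-n^3,n^3]$ into $t$ equal intervals and record the interval containing each entry of $f$. This costs at most $D^\ell\log t$ and leaves error at most $n^6/t^2$. With $J_\ell=2\lceil\ell\log_2D\rceil$, it follows that
$$\sum_{j\ge J_\ell}\delta_f(2^jR_\ell)\le\frac1n,\qquad q_\ell(f)\le2J_\ell+1. \tag{6}$$

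From here through Lemma 16, let $f$ be a source of level $\ell+b$, where $\ell\ge\sqrt n$ and $\ell+b\le n$. Its slices are sources of level $\ell$. Let $\pi$ be the product distribution of its first $b$ arguments, so that
$$\mathrm{err}(f,\mathcal F)=\sum_z\pi(z)\,\mathrm{err}(f_z,\mathcal F).$$
Take $\Lambda,G,W$ from Lemma 10 at level $\ell$, and put $N=\lceil\Lambda/\eta\rceil$.

**Definition 12 (Stable partition).** A partition $\mathcal F$ is *stable* if, for every $z\in S^b$ and every $\mathcal F$-measurable choice of a subspace $U$ of functions on $S^\ell$ with $\dim U\le N$,
$$\mathbb E\,\big\|\mathrm{pr}_U\big(f_z-\mathbb E[f_z\mid\mathcal F]\big)\big\|^2\le\eta .$$

Stability can be restored repeatedly at a small total cost.

**Lemma 13 (Cost of stability).** *Every partition can be refined to a stable one. Along any increasing sequence of partitions, all such stabilizing refinements together can be made at cost at most $R_\ell$.*

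**Proof.** Suppose stability fails for $z$ and $U$, and put $r=f_z-\mathbb E[f_z\mid\mathcal F]$. Then $\|r\|\le3$. In each cell, record a nearest point to $\mathrm{pr}_Ur$ in a $(\sqrt\eta/2)$-net of the radius-$3$ ball of $U$. This costs at most $N\log(13/\sqrt\eta)$. Adding the recorded point to the old estimate shows that the error of $f_z$ decreases by at least $3\eta/4$.

The sum of the errors of all slices is initially at most $2D^b$, and it never increases under refinement. There are therefore at most $3D^b/\eta$ such operations in the whole sequence. Their total cost is at most $\Lambda\eta^{-2}n^{O(1)}$. This is at most $\Lambda e^{\gamma\ell}=R_\ell$, because $\ell\ge\sqrt n$. □

We now construct a description of $f$ from descriptions of its slices. Put $T=\lfloor\mu^b/3\rfloor$ and $J=J_{\ell+b}$. The procedure is as follows:

1. Let $\mathcal F_0$ be a stable refinement of the trivial partition.
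2. For $j=0,\dots,J-1$, perform a *round* of $T$ steps. Number all steps consecutively by $k=1,\dots,K$, where $K=JT\le n^2$.
3. At step $k$ in round $j$, choose $z_k$ to maximize
$$\pi(z)\big(\mathrm{err}(f_z,\mathcal F_{k-1})-\delta_{f_z}(2^jR_\ell)\big). \tag{7}$$
Take the common refinement of $\mathcal F_{k-1}$ and a partition attaining $\delta_{f_{z_k}}(2^jR_\ell)$. Stabilize it to obtain $\mathcal F_k$.

The indices $z_k$ depend on the source but are not random. Define
$$\Delta_k(z)=\mathbb E[f_z\mid\mathcal F_k]-\mathbb E[f_z\mid\mathcal F_{k-1}],\qquad I_k=\Delta_k(z_k),$$
$$e_k=\mathbb E\|I_k\|^2,\qquad c_k(z)=\mathbb E\langle I_k,f_z\rangle .$$
Thus $e_k$ is the gain on the chosen slice, and $c_k(z_k)=e_k$. We have $I_k\in\mathcal V_\ell$, $\|I_k\|\le3$ and $|I_k|\le2n^3$. On $G$ we have $|I_k|\le2$. Orthogonality of martingale differences gives
$$\sum_ke_k\le\sum_z\sum_k\mathbb E\|\Delta_k(z)\|^2\le2D^b. \tag{8}$$
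Stability and Jensen's inequality give
$$\mathbb E\|\mathrm{pr}_UI_k\|^2\le\eta \tag{9}$$
for every $\mathcal F_{k-1}$-measurable subspace $U$ of dimension at most $N$.

The following lemma says that reweighting the cells by earlier increments has almost no effect on later covariances.

**Lemma 14 (Invariance of covariances).** *For $i<k$, let $w_i$ be an $\mathcal F_{i-1}$-measurable function supported on $G$, with $|w_i|\le B$. Put $A=\sum_{i<k}w_iI_i$. If $Z$ is either $I_k$ or a slice $f_z$, then $\mathbb E\langle AI_k,Z\rangle$ is negligible.*

**Proof.** In both cases $Z\in\mathcal V_\ell$, $\|Z\|\le3$ and $|Z|\le2n^3$. Write $A=A_0+A_1$, where $A_0=\mathrm{pr}_WA$. Both terms are $\mathcal F_{k-1}$-measurable and supported on $G$, and $\|A_1\|\le\|A\|\le2KB$.

First consider $A_0$. For a unit vector $v\in W$,
$$|\langle w_iI_i,v\rangle|=|\langle I_i,w_iv\rangle|\le B\,\|\mathrm{pr}_{w_iW}I_i\|.$$
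The space $w_iW$ is $\mathcal F_{i-1}$-measurable and has dimension at most $N$. By (9), $\mathbb E\|A_0\|\le KB\sqrt\eta$. Hence
$$|\mathbb E\langle A_0I_k,Z\rangle|\le4n^6KB\sqrt\eta .$$

Next consider $A_1$. In each cell of $\mathcal F_{k-1}$, take the conditional covariance operator of $I_k$ on $\mathcal V_\ell$. Let $U$ be spanned by eigenvectors for its $N$ largest eigenvalues, taking $U=\mathcal V_\ell$ if $\dim\mathcal V_\ell\le N$. Write $I_k=I'+I''$ with $I'=\mathrm{pr}_UI_k$. By (9),
$$|\mathbb E\langle A_1I',Z\rangle|\le2n^3\cdot2KB\sqrt\eta .$$

The covariance operator has trace at most $9$. The conditional covariance of $I''$ therefore has operator norm at most $9/N\le9\eta/\Lambda$. Put $\Phi=\mathrm{pr}_{\mathcal V_\ell}A_1\mathrm{pr}_{\mathcal V_\ell}$. By (4),
$$\mathbb E\big[\|\Phi I''\|^2\mid\mathcal F_{k-1}\big]\le\frac{9\eta}{\Lambda}\|\Phi\|_{\mathrm{HS}}^2\le9\eta\,(2KB)^2 .$$
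Both $I''$ and $Z$ lie in $\mathcal V_\ell$, so $\langle A_1I'',Z\rangle=\langle\Phi I'',Z\rangle$. Consequently
$$|\mathbb E\langle A_1I'',Z\rangle|\le18KB\sqrt\eta .$$
All three bounds are negligible. □

The next lemma is the main use of boundedness. Its bound is independent of the number of steps.

**Lemma 15 (Total covariance).** *For every $z\in S^b$,*
$$\sum_{k=1}^K|c_k(z)|\le10 .$$

**Proof.** In this proof, $\mathbb E$ also averages over an independent point $y$ with distribution $\Pi_\ell$, and all functions are evaluated at $y$. Let $\sigma_k\in\{-1,1\}$ satisfy $\sigma_kc_k(z)=|c_k(z)|$. Define a Riesz product, stopped when it exceeds $B$, by
$$\rho_0=1,\qquad \rho_k=\rho_{k-1}\big(1+\tfrac14\sigma_k\chi_kI_k\big),$$
where $\chi_k$ is the indicator of the event $\{y\in G,\ \rho_{k-1}\le B\}$. For each $y$, this is a positive martingale with mean $1$. It is identically $1$ off $G$.

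We have $\rho_{k-1}-1=\sum_{i<k}w_iI_i$ with $w_i=\frac14\sigma_i\chi_i\rho_{i-1}$. Lemma 14 applies and gives, up to negligible errors,
$$\mathbb E[\rho_{k-1}I_kf_z]=c_k(z),\qquad \mathbb E[\rho_{k-1}I_k^2]=e_k. \tag{10}$$

*The product is rarely stopped.* The inequality $(1+x)\log(1+x)\le x+x^2$, applied at each step, gives
$$\mathbb E[\rho_K\log\rho_K]\le\frac1{16}\sum_k\mathbb E[\rho_{k-1}I_k^2]\le\frac{D^b}8+o(1),$$
by (8) and (10). Since $x\log x\ge-1/e$, we obtain
$$\mathbb E[\rho_K\mathbf 1_{\{\rho_K>B\}}]\le\frac{D^b}{\log B}. \tag{11}$$

*The omitted terms are small.* Consider
$$\sum_k\big|\mathbb E[\rho_{k-1}(1-\chi_k)I_kf_z]\big|. \tag{12}$$
The contribution from $y\notin G$ is negligible. For $y\in G$, let $\tau$ be the first index with $\rho_\tau>B$, if there is one. Only the terms with $k>\tau$ contribute, and in these $\rho_{k-1}=\rho_\tau=\rho_K$.

By the martingale property, $f_z$ may be replaced by $\Delta_k(z)$ in the $k$th expectation. Moreover,
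$$|I_k\Delta_k(z)|\le\sum_{z'}\Delta_k(z')^2.$$
For $y\in G$, each martingale $\mathbb E[f_{z'}(y)\mid\mathcal F_k]$ stays in $[-1,1]$. Given $y$ and the history up to $\tau$, its remaining squared increments therefore have expected sum at most $1$. By (11), the contribution from $G$ is at most
$$D^b\,\mathbb E[\rho_K\mathbf 1_{\{\rho_K>B\}}]\le\frac{D^{2b}}{\log B}\le1 .$$
Thus (12) is at most $1+o(1)$.

*The covariances add.* Since $|f_z|\le1$ on $G$ and $\rho_K=1$ elsewhere,
$$2\ge\mathbb E[(\rho_K-1)f_z]=\frac14\sum_k\sigma_k\,\mathbb E[\rho_{k-1}\chi_kI_kf_z].$$
By (10) and the bound on (12), the right side is at least $\frac14\big(\sum_k|c_k(z)|-1-o(1)\big)$. The lemma follows. □

We can now compare a source with its slices.

**Lemma 16 (Adding $b$ variables).**
$$q_{\ell+b}(f)\le\sum_z\pi(z)\,q_\ell(f_z)+\frac{10(D/2)^b}{T}+\frac1n .$$

**Proof.** Since $f\in\mathcal V_{\ell+b}$, the array $z\mapsto\pi(z)c_k(z)$ sums to zero on every line. Its entry at $z_k$ is $\pi(z_k)e_k$. Lemmas 5 and 15 give
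$$2^b\sum_k\pi(z_k)e_k\le\sum_z\pi(z)\sum_k|c_k(z)|\le10. \tag{13}$$

At step $k$ of round $j$, the error of $f_{z_k}$ falls by exactly $e_k$ and becomes at most $\delta_{f_{z_k}}(2^jR_\ell)$. The maximum of (7) at that step is therefore at most $\pi(z_k)e_k$. Errors never increase, so the partition $\mathcal F$ at the end of round $j$ satisfies
$$\pi(z)\big(\mathrm{err}(f_z,\mathcal F)-\delta_{f_z}(2^jR_\ell)\big)\le\frac1T\sum_{k\text{ in round }j}\pi(z_k)e_k$$
for every $z$. By Lemma 13, its cost is at most
$$R_\ell+T\sum_{i\le j}2^iR_\ell\le(2T+1)\,2^jR_\ell\le2^jR_{\ell+b}.$$
Summing over $z$ gives
$$\delta_f(2^jR_{\ell+b})\le\sum_z\pi(z)\,\delta_{f_z}(2^jR_\ell)+\frac{D^b}T\sum_{k\text{ in round }j}\pi(z_k)e_k .$$
Now sum over $j<J$ and use (13). The terms with $j\ge J$ are bounded by (6). □

We are ready for the general result.

**Theorem 17 (Complexity of full PI models at finite accuracy).** *Fix $D\ge3$, and let $\nu_D,\mu_D<D-1$ be as in Lemma 7. There is $\kappa=\kappa(D)>0$ such that, as $n\to\infty$,*
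$$L(\mathcal P_n,n^{-\kappa})\le\nu_D^{\,n+o(n)},\qquad L(\mathcal U_n,n^{-\kappa})\le\mu_D^{\,n+o(n)}. \tag{14}$$

**Proof.** First fix $\gamma$, the marginals and an admissible pair as in the preceding lemmas. Put
$$\beta=\frac{\log(2\mu/D)}{8\log D}.$$
Then $0<\beta<1/2$, and $\beta$ does not depend on $\gamma$. The additive term in Lemma 16 is $O(n^{-\beta})$.

Start with any source $f$ of level $n$. Apply Lemma 16 repeatedly until the level lies in $[\sqrt n,\sqrt n+b)$, and then apply (6). This gives
$$q_n(f)=O(\sqrt n)+O(n^{1-\beta})=O(n^{1-\beta}).$$
Since $\delta_f$ is nonincreasing, the choice $j=\lfloor\gamma n\rfloor$ yields
$$\delta_f(2^jR_n)\le\frac{q_n(f)}{j+1}=O(n^{-\beta}). \tag{15}$$
The implied constant may depend on $\gamma$, but not on the source or the marginals.

Put $\varepsilon=n^{-\beta/3}$. Among the JPDs in $\mathcal P_n$ with the chosen marginals, take a maximal family with pairwise distances greater than $\varepsilon$. It is finite and is an $\varepsilon$-cover of those JPDs. The corresponding interactions of Lemma 4 are more than $2\varepsilon/D$ apart in norm, because
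$$\mathrm{TV}(P,P')=\frac D2\|f-f'\|_1\le\frac D2\|f-f'\|.$$

Let the source be uniform on these interactions. For large $n$, (15) provides a partition with error at most $\varepsilon^2/(2D^2)$. By Markov's inequality, at least half of the interactions lie within $\varepsilon/D$ of the mean of their cell. No two of these share a cell. The logarithm of the size of the cover is therefore at most
$$\log2+2^jR_n\le(\mu e^{3\gamma})^n. \tag{16}$$
As $\gamma$ is arbitrary, Lemma 7(a) gives the assertion about $\mathcal U_n$.

Now let $P\in\mathcal P_n$ have arbitrary marginals $p_i$. Choose $p_i'$ whose entries are positive multiples of $n^{-3}$, with $\mathrm{TV}(p_i,p_i')=O(n^{-3})$. Pass the variables independently through the channels given by maximal couplings of $p_i$ and $p_i'$. This preserves independence of every $n-1$ variables. It produces $P'\in\mathcal P_n$ with marginals $p_i'$ and
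$$\mathrm{TV}(P,P')=O(n^{-2}). \tag{17}$$

There are at most $n^{3Dn}$ choices of the rounded marginals. Apply (16) to each choice, using the pair from Lemma 7(b). The union of the resulting covers is a $2\varepsilon$-cover of $\mathcal P_n$, and its logarithmic size is at most
$$3Dn\log n+(\nu_De^{3\gamma})^n.$$
Again $\gamma$ is arbitrary. Any $\kappa$ smaller than both values of $\beta/3$ gives (14). □

The bound also applies to the cross entropy used in scoring, and to learning from data.

**Corollary 18 (Coding and learning).** *Fix $D\ge3$. After decreasing $\kappa>0$, the following hold as $n\to\infty$.*

*(a) There is a list $\mathcal C\subset\mathcal P_n$ with $\log|\mathcal C|\le\nu_D^{\,n+o(n)}$ such that every $P\in\mathcal P_n$ has $\mathrm{KL}(P\|Q)\le n^{-\kappa}$ for some $Q\in\mathcal C$.*

*(b) There is an estimator that, from $\nu_D^{\,n+o(n)}$ independent observations of any JPD $P$, returns $\hat P\in\mathcal P_n$ satisfying*
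$$\mathrm{TV}(P,\hat P)\le3\inf_{Q\in\mathcal P_n}\mathrm{TV}(P,Q)+n^{-\kappa}$$
*with probability at least $1-e^{-n}$.*

*Both statements also hold with $\mathcal U_n$ and $\mu_D$ in place of $\mathcal P_n$ and $\nu_D$.*

**Proof.** (a) Take $\varepsilon$ and $P'$ from the proof of Theorem 17, with $P'=P$ in the uniform case. The cover contains some $Q$ with the same marginals as $P'$ and $\mathrm{TV}(P',Q)\le\varepsilon$. Let $\Pi$ be the product of these marginals, and replace $Q$ in the list by
$$Q'=(1-\sqrt\varepsilon)Q+\sqrt\varepsilon\,\Pi .$$
This JPD still belongs to the class. The densities $P'/\Pi$ and $Q/\Pi$ are at most $n^3$, and are at most $D$ outside a set of negligible probability. Hence $\|(P'-Q')/\Pi\|^2=O(\varepsilon)$. Since $Q'\ge\sqrt\varepsilon\,\Pi$,
$$\mathrm{KL}(P'\|Q')\le\sum_x\frac{(P'(x)-Q'(x))^2}{Q'(x)}=O(\sqrt\varepsilon).$$

We have $-\log Q'=O(n\log n)$ everywhere. Also, (17) and Fano's inequality for a maximal coupling give $|H(P)-H(P')|=O(1/n)$. Replacing $P'$ by $P$ therefore changes the divergence by $O((\log n)/n)$.

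(b) Apply the minimum distance estimator [12; 13, Chapter 6] to the cover constructed in Theorem 17. For a finite list $\mathcal C$, this estimator satisfies
$$\mathrm{TV}(P,\hat P)\le3\min_{Q\in\mathcal C}\mathrm{TV}(P,Q)+2\zeta.$$
Here $\zeta$ is the largest difference between empirical and true probability over the at most $|\mathcal C|^2$ sets $\{Q>Q'\}$ with $Q,Q'\in\mathcal C$. With $m$ observations, Hoeffding's inequality gives
$$\zeta^2\le\frac{2\log|\mathcal C|+n+\log2}{2m}$$
with probability at least $1-e^{-n}$. The polynomial factor required to make $\zeta\le\varepsilon$ is absorbed in the $o(n)$ term of the exponent. □

The following shows how the result affects a scoring metric.

**Example 19 (Comparing complexity penalties).** For uniform marginals, Eq. (2) gives the following bases, rounded upward.

| Cardinality $D$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Base of the parameter count | 2 | 3 | 4 | 5 |
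| Base $\mu_D$ in Theorem 17 | 1.779 | 2.644 | 3.549 | 4.478 |

Expanding (2) gives $\mu_D=D-2+O(1/D)$ for large $D$.

Let $\Pi$ be uniform. Suppose that $P\in\mathcal U_n$ has $\mathrm{KL}(P\|\Pi)\ge0.1$ and that $m$ observations are available. A two-part code can first name a member of the list in Corollary 18(a), and then encode the data with it. Its expected saving over the independence model is at least
$$m(0.1-n^{-\kappa})-\mu_D^{\,n+o(n)}.$$
This becomes positive at a sample size of $\mu_D^{\,n+o(n)}$.

By Lemma 4, no member of $\mathcal U_n$ improves the log-likelihood over $\Pi$ by more than $m\log D$. The usual parameter-count penalty $\frac d2\log m$ therefore rejects every full PI model in $\mathcal U_n$ whenever $D^2<m\le d$, whatever the data. For quaternary variables, the two-part code gains from the dependency by $m=2.644^{\,n+o(n)}$, while the parameter-count score rejects it up to $m=3^n$.

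## 4. Conclusion

For every fixed cardinality $D\ge3$, there are constants $\nu_D<D-1$ and $\kappa,c>0$ such that, as $n\to\infty$,
$$L(\mathcal P_n,n^{-\kappa})\le\nu_D^{\,n+o(n)},\qquad L(\mathcal P_n,c/\sqrt n)\ge c(D-1)^n .$$
A polynomial change in accuracy thus changes the complexity of full PI models by an exponential factor. The hypercube count measures the freedom to make very small changes. At any fixed accuracy, nonnegativity removes all but an exponentially small fraction of that complexity. Every full PI model can then be learned from exponentially fewer observations than it has parameters.

We have not determined the optimal base. For even $D$, Proposition 9 and Theorem 17 place it between $D/2$ and $\nu_D$. The slice argument itself works at any base above $D/2$, and the larger base comes only from the cost of stability in Lemmas 10 and 13. The behaviour between accuracies $n^{-1/2}$ and $n^{-\kappa}$ is also open.

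The bounds are asymptotic, and the estimator searches a very large list. Efficient scoring rules that realize the saving, and an extension to partial PI models, whose parameter count contains the same product term, remain for further study.
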